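# A Simple Proof of the Outlier Contribution Limit of Least Square Regression on Uniformly Sampled Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering groups data by the linear subspaces they come from. The least square regression (LSR) model does so by ridge-regressing each data point on all the others. Yamaguchi *et al.* studied LSR when inliers and outliers are drawn independently and uniformly from the unit spheres of two nested subspaces. Their theorem says that, as both samples grow in a fixed proportion, the ratio of the outliers' to the inliers' contribution to reconstructing an inlier converges in probability to the ratio of their numbers of points per dimension. This paper gives a short proof that inverts no matrix and takes no matrix limit. First, we bound the distance from the correlation vector to the line spanned by the LSR coefficients, by comparing the objective at two points. Second, we control this bound by a sign flip, which reduces the theorem to a scalar law of large numbers and makes it uniform in the hyper-parameter. Finally, we extend the proof to growing dimensions, provided that the number of inliers per dimension diverges and the above ratio has a finite limit.

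## 1 Introduction

Data such as face images and motion trajectories often lie near a union of low-dimensional subspaces. A common way to recover these subspaces is to express each point through the others and then cluster a graph built from the coefficients. Since real data contain outliers, one would like to know how much of such a representation the outliers supply.

**Prior Work:** Self-representation has been studied with sparse [1], low-rank [4] and Frobenius norm [5] regularizers, the last of which gives LSR. Other methods work directly with correlations between points [2, 7]. Uniformly distributed outliers are a standard model [2, 7, 8], and the number of points per dimension is known to govern robust subspace recovery [3].

For LSR, Yamaguchi *et al.* [10, Theorem 1] gave the limit of the ratio of the outliers' contribution to the inliers' contribution. Their main text contains no proof. We have not seen their supplementary material, so we cannot compare with a proof given there. Our baseline is instead the shortest other proof we know, which passes to the limit in an inverse sample covariance matrix. We recall it in Section 3.

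Three earlier ideas enter our argument. Marquardt [6] showed that the angle between a ridge solution and the correlation vector decreases as the regularization increases. Our Lemma 1 is in substance the comparison with the unregularized end of that path, with a direct proof. The trace computation for a vector with random signs is standard, and appears for example in Tao and Vu [9, Lemma 2.2]. The expected squared norm of the correlation vector was computed by Rahmani and Atia [7]. We prove what we need of all three.

**LSR:** Given a data matrix $X=[\boldsymbol x_1,\dots,\boldsymbol x_N]$ and $\lambda>0$, LSR computes the solution $Z^*$ of

$$\min_Z\ \|X-XZ\|_F^2+\lambda\|Z\|_F^2,\quad s.t.\ Z_{ii}=0\ \text{ for all } i. \tag{1}$$

This problem separates over the columns of $Z$. Fix $\boldsymbol x=\boldsymbol x_i$, and let $Y=[\boldsymbol y_1,\dots,\boldsymbol y_{N-1}]$ consist of the other points. The $i$-th column of $Z^*$, with its zero $i$-th entry deleted, is the unique minimizer $\boldsymbol z$ of

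$$F(\boldsymbol w)=\|\boldsymbol x-Y\boldsymbol w\|^2+\lambda\|\boldsymbol w\|^2. \tag{2}$$

This is the only property of LSR that we use.¹

**Contributions:** We present three results:

- For any normalized data and any $\lambda>0$, we bound the distance from the correlation vector to the line spanned by $\boldsymbol z$. The bound does not involve $\lambda$.
- We deduce the theorem of [10] under its original assumptions, namely uniform samples from two fixed nested subspaces in a fixed proportion. The proof also gives a rate that is uniform in $\lambda$.
- In the same sampling model, we let the dimensions grow. We require only that the number of inliers per dimension diverges and that the ratio of points per dimension has a finite limit.

¹ In [10], $Z^*$ is specified by the closed form of [5, Theorem 6]. Its $i$-th column is $\boldsymbol q=\boldsymbol e_i-H\boldsymbol e_i/H_{ii}$, where $H=(X^{\mathrm T}X+\lambda I)^{-1}$. This does solve (1): we have $q_i=0$, and the half-gradient $(X^{\mathrm T}X+\lambda I)\boldsymbol q-X^{\mathrm T}\boldsymbol x_i=(\lambda-1/H_{ii})\boldsymbol e_i$ vanishes in every free coordinate.

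## 2 Locating the LSR Solution via Correlations

In this section, the data are arbitrary unit vectors.

**Why correlations?:** Let $\boldsymbol u=Y^{\mathrm T}\boldsymbol x$ be the vector of correlations between $\boldsymbol x$ and the other points. If $\boldsymbol z$ were a multiple of $\boldsymbol u$, each point would contribute to the reconstruction in proportion to $u_j^2$, and the theorem would amount to averaging these numbers. It is therefore enough to show that some multiple of $\boldsymbol z$ is close to $\boldsymbol u$.

**Derivation:** Remove from each point its component along $\boldsymbol x$, *i.e.*, put

$$W=Y-\boldsymbol x\boldsymbol u^{\mathrm T}.$$

Let $\Pi$ be the orthogonal projector of $\mathbb R^{N-1}$ onto the row space of $W$.

**Lemma 1.** *For every $\lambda>0$, there is a scalar $c$ such that $\|c\boldsymbol z-\boldsymbol u\|\le\|\Pi\boldsymbol u\|$.*

*Proof.* The columns of $W$ are orthogonal to the unit vector $\boldsymbol x$, so

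$$F(\boldsymbol w)=(1-\boldsymbol u^{\mathrm T}\boldsymbol w)^2+\|W\boldsymbol w\|^2+\lambda\|\boldsymbol w\|^2. \tag{3}$$

Let $\boldsymbol v=\boldsymbol u-\Pi\boldsymbol u$, so that $W\boldsymbol v=0$ and $\boldsymbol u^{\mathrm T}\boldsymbol v=\|\boldsymbol v\|^2$. If $\boldsymbol v=0$, take $c=0$. Otherwise $F(\boldsymbol z)\le F(t\boldsymbol v)<1$ for small $t>0$, hence $\boldsymbol u^{\mathrm T}\boldsymbol z\ne0$. We can thus choose $c\neq0$ with $\boldsymbol u^{\mathrm T}(c\boldsymbol z)=\boldsymbol u^{\mathrm T}\boldsymbol v$.

At $\boldsymbol v/c$, the first term of Eq. (3) is the same as at $\boldsymbol z$, and the second term is zero. Since $\boldsymbol z$ is the minimizer, $\|\boldsymbol z\|\le\|\boldsymbol v/c\|$. So $c\boldsymbol z$ is no longer than $\boldsymbol v$ and has the same inner product with $\boldsymbol u$. Expanding the squares gives $\|c\boldsymbol z-\boldsymbol u\|\le\|\boldsymbol v-\boldsymbol u\|=\|\Pi\boldsymbol u\|$. □

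## 3 Contribution of Outliers

We now adopt the model of [10]. Let $\mathbb S^m\subseteq\mathbb S^o$ be subspaces of dimensions $1\le d_m\le d_o$. The data consist of $N^m$ inliers uniform on the unit sphere of $\mathbb S^m$ and $N^o$ outliers uniform on the unit sphere of $\mathbb S^o$. All points are independent, as is implicit in [10]. The point $\boldsymbol x$ to be reconstructed is the $i$-th inlier, for a fixed $i$.

Write $\boldsymbol u=\boldsymbol u^m+\boldsymbol u^o$, where $\boldsymbol u^m$ keeps the inlier entries of $\boldsymbol u$ and $\boldsymbol u^o$ keeps the outlier entries.

**Definition 1** (Contributions [10])**.** *The inliers' and the outliers' contributions to the reconstruction $Y\boldsymbol z$ of $\boldsymbol x$ are*

$$\mathrm{Cont}_i^m=\boldsymbol x^{\mathrm T}\sum_{j\text{ inlier}}z_j\boldsymbol y_j=(\boldsymbol u^m)^{\mathrm T}\boldsymbol z,\qquad \mathrm{Cont}_i^o=\boldsymbol x^{\mathrm T}\sum_{j\text{ outlier}}z_j\boldsymbol y_j=(\boldsymbol u^o)^{\mathrm T}\boldsymbol z.$$

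Their ratio may be given any value when $\mathrm{Cont}_i^m=0$. The proof shows that this event has vanishing probability.

**Theorem 1.** *In the above model, fix the subspaces, and let $N^m=M^mk$ and $N^o=M^ok$ with fixed $M^m,M^o>0$. For every $\lambda>0$,*

$$\operatorname*{plim}_{k\to\infty}\frac{\mathrm{Cont}_i^o}{\mathrm{Cont}_i^m}=\frac{M^o}{M^m}\,\frac{\dim(\mathbb S^m)}{\dim(\mathbb S^o)}. \tag{4}$$

*Moreover, the supremum over $\lambda>0$ of the absolute error is $O_p(k^{-1/2})$.*

Eq. (4) is Theorem 1 of [10]. As usual, $O_p(r_k)$ denotes a quantity that is bounded in probability after division by $r_k$.

*Proof.* Condition on $\boldsymbol x$. None of the bounds below depends on its value.

Since $\boldsymbol x$ lies in both subspaces, reflecting a single point $\boldsymbol y_j$ in the hyperplane $\boldsymbol x^\perp$ preserves the distribution of the data. This reflection changes the sign of $u_j$, and fixes $W$, $\Pi$ and the other entries of $\boldsymbol u$. Hence the off-diagonal terms of $\|\Pi\boldsymbol u\|^2=\sum_{j,l}\Pi_{jl}u_ju_l$ have mean zero. As $u_j^2\le1$ and $\operatorname{trace}\Pi=\operatorname{rank}W\le d_o$, we have

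$$\mathrm E\|\Pi\boldsymbol u\|^2=\mathrm E\sum_j\Pi_{jj}u_j^2\le d_o. \tag{5}$$

A uniform unit vector in dimension $d$ has $d$ identically distributed squared coordinates that sum to one. So the independent variables $u_j^2\in[0,1]$ have mean $1/d_m$ for inliers and $1/d_o$ for outliers. With $a=M^m/d_m$ and $b=M^o/d_o$, Chebyshev's inequality gives

$$\|\boldsymbol u^m\|^2=ak+O_p(\sqrt k),\qquad \|\boldsymbol u^o\|^2=bk+O_p(\sqrt k). \tag{6}$$

Take $c$ from Lemma 1. By the Cauchy–Schwarz inequality, for $\bullet\in\{m,o\}$,

$$\Big|\,c\,\mathrm{Cont}_i^\bullet-\|\boldsymbol u^\bullet\|^2\Big|=\big|(\boldsymbol u^\bullet)^{\mathrm T}(c\boldsymbol z-\boldsymbol u)\big|\le\|\boldsymbol u^\bullet\|\,\|\Pi\boldsymbol u\|. \tag{7}$$

The right side does not involve $\lambda$, and it is $O_p(\sqrt k)$ by Eqs. (5) and (6). Thus $c\,\mathrm{Cont}_i^m=ak+O_p(\sqrt k)$ and $c\,\mathrm{Cont}_i^o=bk+O_p(\sqrt k)$, uniformly in $\lambda$. Since $a>0$, dividing gives $b/a+O_p(k^{-1/2})$. □

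The proof has two further consequences in this model:

- The limit is the same for every choice of $\lambda>0$, including choices that depend on $k$ or on the data.
- It was shown in [10] that $\lambda\boldsymbol z\to\boldsymbol u$ as $\lambda\to\infty$. By Lemma 1 and Eqs. (5) and (6), the line through $\boldsymbol z$ approaches the line through $\boldsymbol u$ for every $\lambda$ as the sample grows.

**Comparison with the covariance argument:** Let $A$ and $B$ be the sums of $\boldsymbol y_j\boldsymbol y_j^{\mathrm T}$ over the inliers and the outliers. The baseline proof solves for $\boldsymbol z$ to obtain $\mathrm{Cont}_i^m=\boldsymbol x^{\mathrm T}A(A+B+\lambda I)^{-1}\boldsymbol x$, and likewise for $B$. It then identifies the limits of $A/k$ and $B/k$, restricts to $\mathbb S^o$ so that their sum is invertible, passes the limit through the inverse, and evaluates on the eigenvector $\boldsymbol x$.

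That argument is also short in fixed dimension, so our simplification lies in what the proof needs rather than in its line count. We need no formula for $\boldsymbol z$, no convergence of matrices and no invertibility. Of the uniform distribution we use only one reflection symmetry and one scalar mean.

## 4 Allowing Growing Dimensions

Outliers in practice may span a space whose dimension is comparable to, or larger than, their number. The matrix $B$ can then be singular on $\mathbb S^o$ for every $k$, so the covariance argument does not apply as it stands. In our proof, Lemma 1 and Eq. (7) are unaffected, and only the scalar estimates need more care. This section is not used for Theorem 1.

**Theorem 2.** *In the model of Section 3, let the nested subspaces and the sample sizes depend on $k$. Put $\rho_m=N^m/d_m$ and $\rho_o=N^o/d_o$. If $\rho_m\to\infty$ and $\rho_o/\rho_m\to\gamma\in[0,\infty)$, then*

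$$\operatorname*{plim}_{k\to\infty}\ \sup_{\lambda>0}\left|\frac{\mathrm{Cont}_i^o}{\mathrm{Cont}_i^m}-\gamma\right|=0. \tag{8}$$

*Proof.* Condition on $\boldsymbol x$ again. A uniform unit vector in dimension $d$ can be written as $\boldsymbol g/\|\boldsymbol g\|$, with $\boldsymbol g$ standard Gaussian, and is then independent of $\|\boldsymbol g\|$. Each of its coordinates therefore has fourth moment

$$\frac{\mathrm E g_1^4}{\mathrm E\|\boldsymbol g\|^4}=\frac{3}{d(d+2)}\le\frac3{d^2}.$$

Hence $\|\boldsymbol u^m\|^2$ and $\|\boldsymbol u^o\|^2$ have variances at most $3\rho_m$ and $3\rho_o$. Their means are $\rho_m-1/d_m$ and $\rho_o$. By Chebyshev's inequality,

$$\operatorname*{plim}_{k\to\infty}\frac{\|\boldsymbol u^m\|^2}{\rho_m}=1,\qquad \operatorname*{plim}_{k\to\infty}\frac{\|\boldsymbol u^o\|^2}{\rho_m}=\gamma. \tag{9}$$

Let $J$ be the set of inlier indices or the set of outlier indices, and let $d$ and $\rho$ be the corresponding parameters. The columns of the principal block $\Pi_{JJ}$ lie in the row space of the submatrix of $W$ with columns in $J$. That submatrix has rank at most $d$. The eigenvalues of $\Pi_{JJ}$ lie in $[0,1]$, so

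$$\sum_{j\in J}\Pi_{jj}^2\le\operatorname{trace}\Pi_{JJ}\le d.$$

By the Cauchy–Schwarz inequality,

$$\mathrm E\sum_{j\in J}\Pi_{jj}u_j^2\le\left(d\cdot\frac{3|J|}{d^2}\right)^{1/2}\le\sqrt{3\rho}.$$

The equality in Eq. (5) now gives $\mathrm E\|\Pi\boldsymbol u\|^2\le\sqrt{3\rho_m}+\sqrt{3\rho_o}=o(\rho_m)$. Together with Eq. (9), this shows that the right side of Eq. (7), divided by $\rho_m$, tends to zero in probability. Thus $c\,\mathrm{Cont}_i^m/\rho_m\to1$ and $c\,\mathrm{Cont}_i^o/\rho_m\to\gamma$ in probability, uniformly in $\lambda$. Dividing proves Eq. (8). □

## 5 Conclusion

We gave an elementary proof of the theorem of Yamaguchi *et al.* on LSR with inliers and outliers sampled independently and uniformly from nested subspaces. First, one comparison in the objective bounds the distance from the correlation vector to the line through the LSR coefficients. Second, one sign flip bounds the expected squared distance by the dimension, and a scalar law of large numbers gives the limit uniformly in the hyper-parameter. Finally, the same proof allows growing dimensions when the number of inliers per dimension diverges and the ratio of points per dimension has a finite limit.

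## References

[1] Ehsan Elhamifar and René Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 35(11):2765–2781, 2013.

[2] Reinhard Heckel and Helmut Bölcskei. Robust subspace clustering via thresholding. *IEEE Transactions on Information Theory*, 61(11):6320–6342, 2015.

[3] Gilad Lerman, Michael B. McCoy, Joel A. Tropp, and Teng Zhang. Robust computation of linear models by convex relaxation. *Foundations of Computational Mathematics*, 15(2):363–410, 2015.

[4] Guangcan Liu, Zhouchen Lin, and Yong Yu. Robust subspace segmentation by low-rank representation. In *International Conference on Machine Learning*, pages 663–670, 2010.

[5] Can-Yi Lu, Hai Min, Zhong-Qiu Zhao, Lin Zhu, De-Shuang Huang, and Shuicheng Yan. Robust and efficient subspace segmentation via least squares regression. In *European Conference on Computer Vision*, pages 347–360, 2012.

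[6] Donald W. Marquardt. An algorithm for least-squares estimation of nonlinear parameters. *Journal of the Society for Industrial and Applied Mathematics*, 11(2):431–441, 1963.

[7] Mostafa Rahmani and George K. Atia. Coherence pursuit: Fast, simple, and robust principal component analysis. *IEEE Transactions on Signal Processing*, 65(23):6260–6275, 2017.

[8] Mahdi Soltanolkotabi and Emmanuel J. Candès. A geometric analysis of subspace clustering with outliers. *The Annals of Statistics*, 40(4):2195–2238, 2012.

[9] Terence Tao and Van Vu. On random ±1 matrices: Singularity and determinant. *Random Structures & Algorithms*, 28(1):1–23, 2006.

[10] Masataka Yamaguchi, Go Irie, Takahito Kawanishi, and Kunio Kashino. Delving deep into least square regression model for subspace clustering. In *British Machine Vision Conference*, 2019.
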